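\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dftn}[thm]{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\title{PK+F: Preconditioned Krylov Method with Error Feedback and the Optimal Cost of Polynomial Filtering for Symmetric Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lanczos method extracts many eigenpairs from one Krylov subspace, but for a generalized or shift-inverted problem it relies on accurate inner linear solves. Preconditioned eigensolvers avoid these solves, at the price of serving one targeted eigenpair per search direction. In this paper we present a method, PK+F, that feeds the residual of each inner solve into the right-hand sides of later ones. We work in exact arithmetic, with a symmetric definite pencil whose spectrum lies in $[-1,1]$ and a preconditioner of condition number $\kappa$. We first determine the worst-case number of matrix-vector products needed to apply any given $p\le k+1$ polynomial filters of degree $k$ to a vector with error $\eps$. For fixed $\kappa$ it is $\frac1{2\ell}\log\det(I+\eps^{-2}HH^T)+O(k\log k)$, where $H$ is the Hankel matrix of the Chebyshev coefficients and $e^{-\ell}$ is the conjugate gradient factor. PK+F attains this count. The lower bound holds for all adaptive randomized algorithms, on matrices of unrestricted order. We then show that one run with one inner tolerance approximates all eigenvectors in a spectral window essentially as well as bounded polynomials of degree $k$ do in the exact Krylov subspace. For a window of angular radius $\omega$, the run takes $O(k+\Lambda/\omega)$ solves with tolerance $ce^{-40\omega\Lambda}$, where $\Lambda=2\log(12k/(\omega\eps))$. When $\omega\le1/\Lambda$, an absolute constant tolerance suffices.
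\end{abstract}

\section{Introduction}
Computing part of the spectrum of a large sparse symmetric pencil is a basic task in structural mechanics, electronic structure and data analysis. For the largest problems a factorization is out of reach, and a solver has only matrix-vector products and a preconditioner to work with.

We consider the eigenvalue problem
\begin{equation}\label{eq:pencil}
Av=\lambda Bv,\qquad -B\preceq A\preceq B,
\end{equation}
where $A,B\in\R^{n\times n}$ are symmetric and $B$ is positive definite. We are given a symmetric positive definite preconditioner $M\approx B^{-1}$ such that the extreme eigenvalues of $MB$ have ratio at most $\kappa$, with $\kappa>1$. This covers scaled generalized problems with a mass matrix $B$. It also covers inexact shift-invert for the smallest eigenvalues $\lambda_1'\le\lambda_2'\le\cdots$ of a definite pencil $(A',B')$. There one takes $B=A'-\sigma B'$ and $A=B-2\mu B'$ with $0<\mu\le\lambda_1'-\sigma$.

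If $B^{-1}$ can be applied exactly, one builds a Krylov subspace of $S=B^{-1}A$. Each eigenvector is approximated by its own polynomial filter, and all the filters share the same basis. This is why one Lanczos run delivers many eigenpairs \cite{Parlett,MMM}. When $B^{-1}$ is applied by an inner iteration, the cost of a step grows with the number of digits requested from it. Relaxation strategies \cite{GZZ,Simoncini} loosen the later solves, but for a linearly convergent outer iteration they save only a constant factor.

Preconditioned eigensolvers \cite{MS,GY,Knyazev} need no accurate solves. Their search directions, however, are built from $M(A-\rho B)$ for one shift $\rho$, and they favor the eigenvalue near that shift. Wu, Xue and Stathopoulos \cite{WXS} identify this selective convergence as a drawback of such methods. Their TRPL+K method keeps a whole preconditioned Krylov basis, in the hope that it will benefit every wanted eigenvector, but their analysis concerns a single eigenpair. This leaves a general question. How much of an exact Krylov subspace can be recovered from a preconditioner, and at what price?

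In this paper we answer the question with a preconditioned Krylov method with error feedback (PK+F). The error of an inner solve is unknown, but its residual is known exactly. It can therefore be added to later right-hand sides, with weights that cancel its effect on the quantities of interest. We obtain two results, both in exact arithmetic and with the basis stored.

The first result (Theorem \ref{thm:main}) concerns an arbitrary family of $p\le k+1$ filters of degree $k$ and an arbitrary accuracy $\eps$. For fixed $\kappa$ and unrestricted $n$, the worst-case number of products needed to apply the family to a vector is
\begin{equation}\label{eq:law}
\frac{\log\det(I+\eps^{-2}HH^T)}{2\ell}+O(k\log k),
\qquad \ell=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},
\end{equation}
where $H$ is the Hankel matrix of the Chebyshev coefficients. PK+F attains this count, and no adaptive randomized algorithm improves on it. Whenever the determinant term dominates, the complexity is thus known with its exact leading constant.

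The second result (Theorem \ref{thm:window}) requires only a window of the spectrum, extreme or interior, in place of the filters. It shows that a single basis, computed with a single inner tolerance, serves all eigenvectors in the window at once. For windows of angular radius at most $1/\Lambda$, with $\Lambda$ as in the abstract, the tolerance is an absolute constant. In both upper bounds the inner solver may be nonlinear and may change from step to step.

Section \ref{sec:back} reviews earlier work and puts the costs of inner solves in a common form. Section \ref{sec:method} presents PK+F. Section \ref{sec:analysis} proves the two results. Section \ref{sec:examples} evaluates \eqref{eq:law} for several families of filters.

\section{Background and Related Work}\label{sec:back}
Our concern is the total accuracy spent on inner solves, so we review earlier work from that point of view.

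\subsection{Inexact Solves, Lower Bounds, and Error Feedback}
Inexact Chebyshev iteration was analyzed by Golub and Overton \cite{GO}. The relaxation of inner tolerances was developed for linear systems in \cite{BF,SS,ES} and for eigenproblems in \cite{GZZ,Simoncini}. It is the closest predecessor of our method. Its rules make each inner error small enough to be harmless by itself. The residual Arnoldi method of Lee and Stewart \cite{LS} tolerates a fixed inner error for one targeted eigenpair, while the other Ritz pairs are observed to stagnate. The same obstacle appears for shifted linear systems, where general preconditioning destroys the shift invariance of the Krylov subspace; see \cite{Soodhalter,Bakhos} for practical remedies.

Lower bounds on matrix-vector products go back to Nemirovski and Yudin \cite{NY}. Bounds for randomized algorithms are given in \cite{SER,BHSW,Chewi,DEM}. In particular, Derezi\'nski, Epperly and Meyer \cite{DEM} relate the cost of a matrix function to the degree needed to approximate it. Those results concern one matrix that can be applied exactly. They do not measure the extra cost of having only a preconditioner for $B$.

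Our tools have several sources. Feeding known errors forward through a filter is the noise shaping of sigma-delta quantization \cite{DD,Gunturk}. Taking the weights from a triangular factorization is the device of Babai's nearest plane algorithm \cite{Babai} and of the rounding method in \cite{QuIP}. The change of variable in Section \ref{sec:window} is in the spirit of Euler methods \cite{NV}. The lower bound uses shift operators on a binary tree \cite{DP}, and it can be viewed as a quantitative relative of Nisan's rank method \cite{Nisan}. Its extension to randomized algorithms uses random rotations, as in \cite{Chewi}. We prove what we need from these ideas.

\subsection{Comparison of the Costs of Various Strategies}
We write $\|x\|=(x^*Bx)^{1/2}$, and $\dist$ denotes distance in this norm. For a block of vectors, $\|Y\|^2$ is the sum of the squared norms of the columns. The Euclidean norm is $\|\cdot\|_2$, and $\|f\|_\infty$ is the maximum of $|f|$ on $[-1,1]$. The matrix $S$ is self-adjoint in the $B$ inner product.

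The input is a vector $b$ such that $x_*=B^{-1}b$ satisfies $\|x_*\|\le1$. If a starting vector $x_*$ is given instead, we take $b=Bx_*$. We call $(A,B,M,b)$ \emph{admissible} if it satisfies this condition, \eqref{eq:pencil}, and the bound $\kappa$.

A \emph{solve with tolerance $\delta$} takes a vector $t$ and returns any $x$ with
\[
\|x-B^{-1}t\|\le\delta\|B^{-1}t\|.
\]
By the classical bound, preconditioned conjugate gradients (PCG) started from zero achieves this in $\lceil\log(2/\delta)/\ell\rceil$ steps. Note that $1/\ell\le\sqrt\kappa/2$.

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind. Recall that $U_j=2xU_{j-1}-U_{j-2}$, with $U_0=1$ and $U_{-1}=0$, and that $\|U_j\|_\infty=j+1$. Let $f_1,\dots,f_p$ be real polynomials of degree at most $k$, where $k\ge1$, and put $K=k+1$. Define row vectors $c_j\in\R^{1\times p}$ by
\[
[f_1,\dots,f_p]=\sum_{j=0}^kU_j\,c_j,\qquad c_j=0\ \text{ for } j>k .
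\]
We want to approximate $Y_*=[f_1(S)x_*,\dots,f_p(S)x_*]$. Let
\begin{equation}\label{eq:D}
H=[c_{j+l}]_{j,l=0}^k\in\R^{K\times Kp},\qquad
G=I+\eps^{-2}HH^T,\qquad D(\eps)=\tfrac12\log\det G .
\end{equation}

Row $j$ of $H$ describes how an error at step $j$ of the Chebyshev recurrence affects the result. Up to a term $O(K\log K)$, Proposition \ref{prop:upper} below gives the following sufficient values of $\sum_j\log(1/\delta_j)$:
\[
\underbrace{\tfrac K2\log\max_jG_{jj}}_{\text{one tolerance}}
\ \ \ge\ \
\underbrace{\tfrac12\log\prod_jG_{jj}}_{\text{relaxation}}
\ \ \ge\ \
\underbrace{\tfrac12\log\det G}_{\text{error feedback}} .
\]
The gain of feedback over relaxation is the slack in Hadamard's inequality. For many useful filters the singular values of $H$ decay rapidly, and this slack is large.

\section{Preconditioned Krylov Method with Error Feedback}\label{sec:method}
Suppose that step $j$ commits an error $e_j$. We do not know $e_j$, but we know the residual $r_j=Be_j$. Adding a multiple of $r_j$ to a later right-hand side injects the same multiple of $e_j$ at that later step. If row $j$ of $H$ is close to a combination of later rows, these injections nearly cancel the effect of $e_j$ on the result. Step $j$ then only has to pay for the part of its row that later rows cannot reproduce.

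The injections also enlarge the later right-hand sides, and hence the later errors. The identity term in $G$ accounts for this. For a unit upper triangular matrix $W$ of weights, with rows $W_0,\dots,W_k$, put
\begin{equation}\label{eq:pi}
\pi_j^2=W_jGW_j^T=\|W_j\|_2^2+\eps^{-2}\|W_jH\|_2^2 .
\end{equation}
We choose $W$ so that $WGW^T$ is diagonal. This is a Cholesky factorization taken in reverse order, and it gives $\sum_j\log\pi_j=D(\eps)$.

\begin{alg}[PK+F for given filters]\label{alg:one}\leavevmode
\begin{enumerate}
\item Compute the unit upper triangular $W$ for which $WGW^T$ is diagonal. Set $x_{-1}=0$.
\item For $j=0,\dots,k$:
\begin{enumerate}
\item Set $t_0=b$, or $t_j=2Ax_{j-1}-Bx_{j-2}+\sum_{i<j}W_{ij}r_i$ if $j\ge1$.
\item Solve $Bx_j=t_j$ with tolerance $\delta_j=1/(2K^{7/2}\pi_j)$.
\item Set $r_j=Bx_j-t_j$.
\end{enumerate}
\item Return $Y=\sum_{j=0}^kx_jc_j$.
\end{enumerate}
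\end{alg}

Step 1 does not involve $A$ or $B$. The feedback sums cost $O(K^2n)$ operations in total, the same order as full reorthogonalization.

\section{Complexity and Convergence Analysis}\label{sec:analysis}
In this section we establish the optimality of Algorithm \ref{alg:one} in the sense of \eqref{eq:law}, and then turn to eigenvectors. The proofs of the lemmas are collected in the Appendix.

\subsection{Preliminaries}
\begin{prop}\label{prop:upper}
Run steps 2 and 3 of Algorithm \ref{alg:one} with any unit upper triangular $W$ and with $\pi_j$ from \eqref{eq:pi}. Then $\|Y-Y_*\|\le\eps$ for every admissible problem.
\end{prop}
\begin{proof}
Let $e_j=B^{-1}r_j=x_j-B^{-1}t_j$. Then $x_0=x_*+e_0$, and $x_j=2Sx_{j-1}-x_{j-2}+\sum_{i\le j}W_{ij}e_i$ for $j\ge1$. Hence
\begin{equation}\label{eq:xj}
x_j=U_j(S)x_*+\sum_{i\le j}\ \sum_{l=i}^jW_{il}\,U_{j-l}(S)e_i .
\end{equation}

We claim that $\|e_j\|\le K^{-5/2}/\pi_j$. Assume this for all $i<j$. The vector $B^{-1}t_j=x_j-e_j$ is the right side of \eqref{eq:xj} without the term $i=j$. Since $\|U_l\|_\infty\le K$ for $l\le k$, and $\sum_l|W_{il}|\le K^{1/2}\pi_i$, we get
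\[
\|B^{-1}t_j\|\le K+\sum_{i<j}K^{3/2}\pi_i\|e_i\|\le2K .
\]
Therefore $\|e_j\|\le2K\delta_j=K^{-5/2}/\pi_j$, which proves the claim.

Multiplying \eqref{eq:xj} by $c_j$ and summing gives
\[
Y-Y_*=\sum_{i=0}^k\sum_{l=0}^kU_l(S)e_i\Big(\sum_jW_{ij}c_{j+l}\Big).
\]
The row vector in parentheses is block $l$ of $W_iH$, and $\|W_iH\|_2\le\eps\pi_i$. Thus $\|Y-Y_*\|\le\sum_iK^{3/2}\eps\pi_i\|e_i\|\le\eps$.
\end{proof}

\subsection{Optimality}
We compare Algorithm \ref{alg:one} with all algorithms that access $A$ and $B$ through products.

\begin{dftn}
A \emph{product} returns the pair $(Az,Bz)$ for a chosen vector $z$. An algorithm is given $M$, $b$, $\kappa$, $\eps$ and the filters. It chooses its vectors adaptively, by measurable and possibly random rules. We let $N(\eps)$ be the least $N$ such that some algorithm using at most $N$ products returns $Y$ with $\|Y-Y_*\|\le\eps$, with probability at least $1/2$, on every admissible problem of every order.
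\end{dftn}

\subsubsection{A hard pencil}
One pencil will give the lower bound for all filters. Consider the real Hilbert space with an orthonormal basis indexed by the finite words in the letters $1$ and $2$. Let $b$ be the basis vector of the empty word, and let $L_i$ prefix the letter $i$. Then $L_i^*L_j=\delta_{ij}I$ and $L_i^*b=0$. With $a=e^{-\ell}$, define
\begin{equation}\label{eq:tree}
P=\frac{I-aL_1}{\sqrt{1-a^2}},\qquad B=PP^*,\qquad A=\tfrac12(PL_2^*+L_2P^*),\qquad M=I .
\end{equation}
Also put $\Phi=P^{-1}L_2$, $\xi_j=\Phi^jP^{-1}b$ and $\Xi=[\xi_0,\dots,\xi_k]$.

We call $z_1,\dots,z_N$ a \emph{span sequence} if $z_j\in\spn\{b,\ z_i,\ Az_i,\ Bz_i: i<j\}$ for every $j$.

\subsubsection{Preliminary results}
\begin{lem}\label{lem:tree}
The operators \eqref{eq:tree} and the vector $b$ satisfy the admissibility conditions. The operator $\Phi$ is an isometry with $\Phi^*\xi_0=0$, the vectors $\xi_j$ are orthonormal, and
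\[
P^*U_j(S)x_*=\xi_j,\qquad L_1^*\xi_j=a\xi_j .
\]
\end{lem}

The next lemma carries the lower bound. Part (a) limits how far $N$ products can shrink a certain error volume. Part (b) shows that a subspace containing a filtered vector also contains all its Hankel shifts.

\begin{lem}\label{lem:volume}
Let $V$ be the span of a span sequence of length $N$ for \eqref{eq:tree}. Let $\Pi$ be the Euclidean orthogonal projector onto $V$, and put $E=\Xi^*(I-\Pi)\Xi$. Then
\begin{enumerate}
\item[(a)] $\det E\ge e^{-2N\ell}$;
\item[(b)] $\tr(H^TEH)\le K\eps_V^2$, where $\eps_V^2=\sum_{i=1}^p\dist(f_i(S)x_*,V)^2$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:lift}
Let $\eps'>\eps$. If $\eps_V\ge\eps'$ for every span sequence of length $N+p$ for \eqref{eq:tree}, then $N(\eps)>N$.
\end{lem}

\subsubsection{Main theorem}
\begin{thm}\label{thm:main}
For all $\kappa>1$, $\eps>0$ and real polynomials $f_1,\dots,f_p$ of degree at most $k=K-1$,
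\begin{equation}\label{eq:main}
\frac{D(\eps)-\frac K2\log2}{\ell}-p\ \le\ N(\eps)\ \le\ \frac{D(\eps)+K\log(4K^{7/2})}{\ell}+K .
\end{equation}
Algorithm \ref{alg:one} with PCG as inner solver meets the upper bound deterministically.
\end{thm}
\begin{proof}
With PCG, step $j$ takes at most $1+\log(4K^{7/2}\pi_j)/\ell$ products. The vector $x_j$ is a combination of the PCG directions, so $Ax_j$ and $Bx_j$ need no further product. Summing over $j$ and using Proposition \ref{prop:upper} gives the upper bound.

For the lower bound, take any span sequence of length $N+p$ for \eqref{eq:tree}. We have $0\prec E\preceq I$. Lemma \ref{lem:volume} and the arithmetic-geometric mean inequality give
\[
e^{-2(N+p)\ell}\,e^{2D(\eps)}\le\det(E^{1/2}GE^{1/2})
\le\Big(\frac{\tr E+\eps^{-2}\tr(H^TEH)}{K}\Big)^K
\le\Big(1+\frac{\eps_V^2}{\eps^2}\Big)^K .
\]
Suppose that $(N+p)\ell<D(\eps)-\frac K2\log2$. Then the left side exceeds $2^K$, so $\eps_V\ge\eps'$ for some $\eps'>\eps$ that does not depend on the sequence. Lemma \ref{lem:lift} gives $N(\eps)>N$.
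\end{proof}

{\bf Remark.} Let $s_j$ be the singular values of $H$. Then $D(\eps)$ differs from $\sum_{s_j>\eps}\log(s_j/\eps)$ by at most $\frac K2\log2$. So, up to the error terms in \eqref{eq:main}, each singular value above $\eps$ costs one PCG solve with tolerance $\eps/s_j$. When $D(\eps)$ is not large compared with $K\log K$, the two sides of \eqref{eq:main} need not be close.

\subsection{Simultaneous convergence with a fixed tolerance}\label{sec:window}
An eigensolver does not know its filters in advance, because they depend on the eigenvalues. We now assume only that the wanted eigenvalues lie in a window
\[
\mathcal I=\{\cos\theta:\ \theta\in[0,\pi],\ |\theta-\theta_c|\le\omega\},
\qquad\theta_c\in[0,\pi],\quad0<\omega\le1 .
\]
The choice $\theta_c=\pi$ selects the smallest eigenvalues.

\subsubsection{The method}
The exact Chebyshev vectors are the Taylor coefficients of $R(w)x_*$, where
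\begin{equation}\label{eq:R}
R(w)=\big((1+w^2)I-2wS\big)^{-1}=\sum_{j\ge0}U_j(S)w^j,
\qquad\|R(w)\|\le(1-|w|)^{-2}\quad(|w|<1).
\end{equation}
We use a feedback filter $u$ that is tiny near the window. Outside the window the errors are not cancelled. To keep them from accumulating there, we substitute $w=w(\zeta)$, which damps the recurrence on that part of the spectrum.

Fix $k\ge1$ and $0<\eps\le1$, and set
\begin{equation}\label{eq:params}
\Lambda=2\log\frac{12k}{\omega\eps},\qquad
h=\min\Big\{\frac\Lambda k,\frac\omega2\Big\},\qquad
m=\Big\lceil\frac{40\Lambda}{h}\Big\rceil,\qquad
\tau=e^{-10\Lambda}.
\end{equation}
Then $e^\Lambda\ge144$ and $1/h\le2k/\omega$. Since $\Lambda e^{-\Lambda/2}\le0.42$, we also have $40\le m\le81\Lambda k/\omega\le3e^\Lambda$. In particular $\tau\le1/m$.

Let $[\lambda_-,\lambda_+]$ be the image of $[\theta_c-3\omega,\theta_c+3\omega]$ under the cosine. Let $q(t)$ be the squared distance from $\cos t$ to $[\lambda_-,\lambda_+]$. For $|w|<1$ define
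\begin{equation}\label{eq:design}
\gamma(w)=\frac1{24}\int_{-\pi}^{\pi}\frac{e^{it}+w}{e^{it}-w}\,q(t)\frac{dt}{2\pi},
\qquad
u(w)=\exp\Big(2\int_{-\pi}^{\pi}\frac{e^{it}+w}{e^{it}-w}\log(q(t)+\tau)\frac{dt}{2\pi}\Big).
\end{equation}
For $|\zeta|<1$, let $w(\zeta)$ be the solution of $we^{\gamma(w)}=\zeta$ in the unit disc. Lemma \ref{lem:design} shows that it is well defined. Write
\[
w(\zeta)=\sum_{l\ge1}\alpha_l\zeta^l,\qquad
w(\zeta)^2=\sum_{l\ge1}\beta_l\zeta^l,\qquad
\nu(\zeta)=\frac{u(w(\zeta))}{u(0)}=1+\sum_{l\ge1}\nu_l\zeta^l .
\]

\begin{alg}[PK+F for a spectral window]\label{alg:two}\leavevmode
\begin{enumerate}
\item Set $\delta=u(0)/(4\cdot48^2)$.
\item For $j=0,\dots,m-1$:
\begin{enumerate}
\item Set $t_0=b$, or $t_j=\sum_{l=1}^j(2\alpha_lAx_{j-l}-\beta_lBx_{j-l}+\nu_lr_{j-l})$ if $j\ge1$.
\item Solve $Bx_j=t_j$ with tolerance $\delta$, and set $r_j=Bx_j-t_j$.
\end{enumerate}
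\item Return the search space $V_m=\spn\{x_0,\dots,x_{m-1}\}$.
\end{enumerate}
\end{alg}

\subsubsection{Preliminary results}
Call $w_0=e^{-h+it}$ a \emph{window point} if $t$ is within $2\omega$ of $\theta_c$ or of $-\theta_c$, modulo $2\pi$.

\begin{lem}\label{lem:design}
The function $w(\zeta)$ is well defined and analytic in the unit disc, with $w(0)=0$. The coefficients $\alpha_l,\beta_l,\nu_l$ are real. Moreover:
\begin{enumerate}
\item[(a)] $2^{-16}e^{-40\omega\Lambda}\le u(0)\le25$.
\item[(b)] If $|\zeta|\le e^{-1/m}$ and $w=w(\zeta)$, then $(1-|w|)^{-1}\le2m$ and $|u(w)|(1-|w|)^{-2}\le48^2$.
\item[(c)] Every window point $w_0$ satisfies $|u(w_0)|\le5\tau$, and $w_0=w(\zeta_0)$ for some $|\zeta_0|\le e^{-h/2}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:resolvent}
For every window point $w_0=w(\zeta_0)$, the vectors of Algorithm \ref{alg:two} satisfy
\[
\Big\|R(w_0)x_*-\sum_{j<m}\zeta_0^jx_j\Big\|\le m^5\tau .
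\]
\end{lem}

\subsubsection{Main theorem}
\begin{thm}\label{thm:window}
Algorithm \ref{alg:two} performs $m=\lceil40\max\{k,2\Lambda/\omega\}\rceil$ solves, all with one tolerance $\delta\ge c\,e^{-40\omega\Lambda}$, where $c>0$ is an absolute constant. For every admissible problem, every eigenvector $v$ with eigenvalue in $\mathcal I$, and every real polynomial $f$ of degree at most $k$,
\begin{equation}\label{eq:window}
\dist(v,V_m)\le2\,\|v-f(S)x_*\|+\eps\|f\|_\infty .
\end{equation}
\end{thm}
\begin{proof}
The bound on $\delta$ follows from Lemma \ref{lem:design}(a), with $c=2^{-30}$. Let the eigenvalue of $v$ be $\cos\theta_0$, where $|\theta_0-\theta_c|\le\omega$. With $s=\lceil15\Lambda/\omega^2\rceil$, define a polynomial $\chi$ by
\[
\chi(\cos\theta)=\frac{\cos^{2s}\frac{\theta-\theta_0}2+\cos^{2s}\frac{\theta+\theta_0}2}{1+\cos^{2s}\theta_0}.
\]
Then $\chi(S)v=v$ and $\|\chi\|_\infty\le2$. So $F=\chi f$ satisfies $\|v-F(S)x_*\|\le2\|v-f(S)x_*\|$. It remains to show that $\dist(F(S)x_*,V_m)\le\eps\|f\|_\infty$.

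Put $w=e^{-h+it}$ and $z=(w+1/w)/2=\cos(t+ih)$. Since $U_j(z)(1-w^2)=w^{-j}-w^{j+2}$, equation \eqref{eq:R} gives
\begin{equation}\label{eq:cauchy}
F(S)x_*=\int_{-\pi}^{\pi}\chi(z)f(z)(1-w^2)\,R(w)x_*\,\frac{dt}{2\pi}.
\end{equation}
Bernstein's inequality on the ellipse gives $|f(z)|\le e^{kh}\|f\|_\infty\le e^\Lambda\|f\|_\infty$. Furthermore,
\[
\Big|\cos^{2s}\frac{t+ih\mp\theta_0}2\Big|\le\exp\Big(s\sinh^2\frac h2-s\sin^2\frac{t\mp\theta_0}2\Big),
\qquad\sinh^2\frac h2\le\frac{\omega^2}{15},\qquad\sin^2\frac\omega2\ge\frac{\omega^2}5 .
\]
Let $\mathcal A$ be the set of $t$ within $\omega$ of $\pm\theta_0$ modulo $2\pi$. The last display shows that $|\chi(z)|\le3e^\Lambda$ for all $t$, and that $|\chi(z)|\le2e^{-2\Lambda}$ for $t\notin\mathcal A$.

For $t\notin\mathcal A$ we use $\|R(w)\|\le4/h^2\le16k^2/\omega^2$. The integrand in \eqref{eq:cauchy} then has norm at most
\[
64(k/\omega)^2e^{-\Lambda}\|f\|_\infty\le\tfrac12\eps\|f\|_\infty ,
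\]
and we replace it by zero.

For $t\in\mathcal A$ the point $w$ is a window point, and we replace $R(w)x_*$ by its approximation from Lemma \ref{lem:resolvent}. This changes the integrand by at most
\[
6e^{2\Lambda}m^5\tau\|f\|_\infty\le1458\,e^{-3\Lambda}\|f\|_\infty\le\tfrac12\eps\|f\|_\infty .
\]
The real part of the modified integral lies in $V_m$ and is within $\eps\|f\|_\infty$ of $F(S)x_*$.
\end{proof}

Thus convergence bounds for exact Lanczos that come from polynomials of moderate size carry over to $V_m$, for all eigenvalues in the window together. Here is one instance.

\begin{cor}\label{cor:eig}
Let $0<\Delta\le\omega\le1$ and $\eps_0,\eta\in(0,1]$, and put $\Lambda_0=\log(2/(\eps_0\eta\Delta))$. With suitable $k$ and $\eps$, and PCG as inner solver, Algorithm \ref{alg:two} uses
\begin{equation}\label{eq:eigcost}
O\Big(\sqrt\kappa\,\frac{\Lambda_0}{\Delta}\,(1+\omega\Lambda_0)\Big)
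\end{equation}
products, with an absolute implied constant. Its output satisfies $\dist(v,V_m)\le\eps_0$ for every unit eigenvector $v$ such that
\begin{enumerate}
\item[(i)] its eigenvalue $\cos\theta_0\in\mathcal I$ is simple, and every other eigenvalue $\cos\theta$ has $|\theta-\theta_0|\ge\Delta$, with angles taken in $[0,\pi]$;
\item[(ii)] $|v^TBx_*|\ge\eta$.
\end{enumerate}
\end{cor}
\begin{proof}
Take $k=\lceil\Delta^{-1}\log(32/(\eps_0\eta))\rceil$ and $\eps=\eps_0\eta/4$. Define
\[
\psi(t)=\Big(\frac{T_k(\cos\frac t2/\cos\frac\Delta2)}{T_k(1/\cos\frac\Delta2)}\Big)^2,
\qquad
f(\cos\theta)=\frac{\psi(\theta-\theta_0)+\psi(\theta+\theta_0)}{(1+\psi(2\theta_0))\,v^TBx_*}.
\]
The trigonometric polynomial $\psi$ has degree $k$ and satisfies $0\le\psi\le\psi(0)=1$. Since $1/\cos\frac\Delta2\ge\cosh\frac\Delta2$, we have $\psi(t)\le4e^{-k\Delta}$ for $\Delta\le|t|\le2\pi-\Delta$. Hence $\|f\|_\infty\le2/\eta$ and $\|v-f(S)x_*\|\le8e^{-k\Delta}/\eta\le\eps_0/4$. Now \eqref{eq:window} gives $\dist(v,V_m)\le\eps_0$.

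Finally, $\Lambda=O(\Lambda_0)$ and $m=O(\Lambda_0/\Delta)$, and each solve takes $O(\sqrt\kappa(1+\omega\Lambda_0))$ products.
\end{proof}

{\bf Remark.} The window can hold on the order of $\omega/\Delta$ such eigenvalues. For $\omega\le1/\Lambda_0$, all of them are obtained for a constant multiple of $\sqrt\kappa$ times the usual Chebyshev estimate $\Lambda_0/\Delta$ for one of them. The corresponding estimate with accurate or relaxed inner solves has an additional factor of order $\Lambda_0$.

Suppose that the corollary applies to the $p$ smallest eigenpairs and that $p\eps_0^2<1$. Project $\spn\{v_1,\dots,v_i\}$ onto $V_m$ and apply the min-max principle. This shows that the $i$th Ritz value lies in $[\lambda_i,\lambda_i+2i\eps_0^2]$ for $i\le p$. For interior windows our statement concerns the subspace, and an extraction procedure is still needed.

{\bf Remark.} The term of order $k\omega\log(1/\eps)/\ell$ in the cost of Theorem \ref{thm:window} cannot be avoided by any span sequence. Suppose that $p=\lfloor k\omega/\pi\rfloor-1\ge1$, and choose distinct zeros $\lambda_0,\dots,\lambda_p$ of $T_{k+1}$ in $\mathcal I$. Take the direct sum of $p$ copies of the space in \eqref{eq:tree}, with empty words $b_1,\dots,b_p$. (Theorem \ref{thm:window} and its proof hold unchanged in Hilbert space.) Keep $B=PP^*$, and put
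\[
A=\lambda_0B+\sum_{i=1}^p(\lambda_i-\lambda_0)b_ib_i^*,\qquad b=p^{-1/2}\sum_{i=1}^pb_i .
\]
The vectors $v_i=B^{-1}b_i$ are unit eigenvectors with eigenvalues $\lambda_i$. The Lagrange polynomials $l_i$ for the zeros of $T_{k+1}$ satisfy $\|l_i\|_\infty\le2$ and $v_i=\sqrt p\,l_i(S)x_*$. So a space $V$ satisfying \eqref{eq:window} has $\dist(v_i,V)\le2\sqrt p\,\eps$. The proof of Lemma \ref{lem:volume}(a) applies with $\Xi=[P^{-1}b_1,\dots,P^{-1}b_p]$. Together with Hadamard's inequality it gives $N\ell\ge p\log(1/(2\sqrt p\,\eps))$.

\section{Examples}\label{sec:examples}
We evaluate Theorem \ref{thm:main} in three cases. They are analytic examples, and we report no numerical experiments. The definition of $N(\eps)$ also makes sense for functions that are not polynomials. We reduce these to polynomials by truncating their Chebyshev series.

\subsection{A filter that cannot be made cheaper}
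For $f=U_k$ the matrix $H$ is a permutation matrix, so $D(\eps)=\frac K2\log(1+\eps^{-2})$. For fixed $\kappa$ and $\eps\le1$,
\[
N(\eps)=\frac{K\log(1/\eps)}{\ell}+O(K\log K).
\]
When $\log(1/\eps)\gg\log K$, solving every inner system to full accuracy is therefore optimal to leading order. In particular, the savings of Section \ref{sec:window} are not available for all filters on the whole spectrum.

\subsection{Shifted linear systems}
Let $f_i(x)=(1-2d_ix+d_i^2)^{-1}=\sum_jd_i^jU_j(x)$, with real $|d_i|\le e^{-g}$ and $0<g\le1$. Then $f_i(S)x_*$ solves $((1+d_i^2)B-2d_iA)y=b$. Let $\eps\le1/2$ and $\Lambda_1=\log(2p/(g\eps))$.

Truncation at some $k=O(\Lambda_1/g)$ changes both $Y_*$ and the infinite Hankel matrix by at most $\eps/2$. The infinite Hankel matrix has rank at most $p$ and norm at most $2\sqrt p/g$. Hence $D(\eps/2)=O(p\Lambda_1+K)$, and
\[
N(\eps)=O\Big(\sqrt\kappa\,\Big(p\Lambda_1+\frac{\Lambda_1}{g}\log\frac{2\Lambda_1}{g}\Big)\Big).
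\]
For comparison, separate PCG solves give $O(\sqrt\kappa\,p\Lambda_1/g)$, and one relaxed recurrence gives $O(\sqrt\kappa\,\Lambda_1^2/g)$.

\subsection{Analytic functions}
Let $f=\sum_jc_jU_j$ with geometrically decaying $c_j$. Assume that the singular values of the infinite matrix $[c_{j+l}]$ satisfy $s_j^{1/j}\to e^{-\varrho}$, where $0<\varrho<\infty$.

Choose $k=O(\log(1/\eps))$ so that $\sum_{j>k}(j+1)|c_j|\le\eps^2$. Truncation then changes $Y_*$ and each singular value by at most $\eps^2$. By the remark after Theorem \ref{thm:main},
\[
D(\eps\pm\eps^2)=\sum_{s_j>\eps}\log(s_j/\eps)+O(k).
\]
For fixed $f$ and $\kappa$ we obtain the exact asymptotic complexity
\[
N(\eps)=(1+o(1))\,\frac{\log^2(1/\eps)}{2\varrho\,\ell}\qquad(\eps\to0).
\]
The rate at which polynomials approximate $f$ does not enter the leading term.

\section{Conclusions and future work}
We introduced PK+F, which returns the residuals of inexact solves to the Krylov recurrence. For fixed $\kappa$ and $p\le k+1$ filters of degree $k$, the worst-case number of products is given by a Hankel log-determinant, up to $O(k\log k)$, and PK+F attains it. A variant with one inner tolerance converges to all eigenvectors in a window simultaneously. Selective convergence is therefore not an unavoidable consequence of preconditioning.

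Our analysis assumes exact arithmetic, and the constants in Section \ref{sec:window} were chosen for short proofs and are far too pessimistic for computation. Natural next steps are a rounding error analysis, weights chosen adaptively from Ritz values, and a combination with the thick and locally optimal restarting of \cite{WXS} to bound the memory.

\appendix
\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
Since $L_1$ is an isometry,
\[
\frac{1-a}{1+a}I\preceq B\preceq\frac{1+a}{1-a}I .
\]
The ratio of these bounds is $\kappa$. Expanding $P^{-1}$ gives
\[
\Phi=\sqrt{1-a^2}\sum_{j\ge0}a^jL_1^jL_2,\qquad
\xi_0=\sqrt{1-a^2}\sum_{j\ge0}a^jL_1^jb .
\]
The isometries $L_1^jL_2$ have mutually orthogonal ranges, so $\Phi$ is an isometry. The unit vector $\xi_0$ is supported on words without the letter $2$, so $\Phi^*\xi_0=0$. It follows that the $\xi_j$ are orthonormal.

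Next, $P^{-1}AP^{-*}=\frac12(\Phi+\Phi^*)$, which proves $-B\preceq A\preceq B$. We also have $\|x\|=\|P^*x\|_2$, $P^*x_*=\xi_0$ and $P^*SP^{-*}=\frac12(\Phi+\Phi^*)$. In particular $\|x_*\|=1$. Because $(\Phi+\Phi^*)\xi_j=\xi_{j+1}+\xi_{j-1}$, with $\xi_{-1}=0$, the Chebyshev recurrence gives $P^*U_j(S)x_*=\xi_j$.

Finally, $P\xi_j$ equals $b$ or $L_2\xi_{j-1}$, and $L_1^*$ annihilates both. Hence $(L_1^*-aI)\xi_j=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:volume}]
Let $Z_j=\spn\{z_1,\dots,z_j\}$ and $Z_0=\{0\}$. We show by induction that $L_1^*$ and $L_2^*$ map $Z_j$ into $Z_{j-1}$. If $Z_{j-1}$ is invariant under both operators, then \eqref{eq:tree} gives
\[
z_j\in\spn\{b\}+Z_{j-1}+L_1Z_{j-1}+L_2Z_{j-1}.
\]
Both operators map this space into $Z_{j-1}$, which completes the induction. Thus $V$ is invariant under $L_1^*$ and $L_2^*$, and $L_1^*$ is nilpotent on $V$. Consequently $P^*V=V$ and $\Phi^*V=L_2^*P^{-*}V\subset V$.

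(a) Let $\Theta=(aI-L_1)(I-aL_1)^{-1}$. This is an isometry, because $\|(aI-L_1)x\|_2=\|(I-aL_1)x\|_2$ for all $x$. By Lemma \ref{lem:tree}, $\Theta^*\Xi=0$, so
\[
\Theta\Theta^*\preceq I-\Xi\Xi^* .
\]
The space $V$ is invariant under $\Theta^*$, and by nilpotency the restriction has the single eigenvalue $a$. Let $Q$ be a Euclidean orthonormal basis of $V$. Sylvester's determinant identity gives
\[
\det E=\det\big(Q^*(I-\Xi\Xi^*)Q\big)\ge\det(Q^*\Theta\Theta^*Q)=a^{2\dim V}\ge e^{-2N\ell}.
\]

(b) By Lemma \ref{lem:tree}, $P^*Y_*=\sum_j\xi_jc_j$. Since $P^*V=V$, the Euclidean distances from the columns of $P^*Y_*$ to $V$ have squared sum $\eps_V^2$. Block column $l$ of $\Xi H$ is
\[
\sum_j\xi_jc_{j+l}=(\Phi^*)^lP^*Y_* .
\]
The contraction $\Phi^*$ maps $V$ into itself, so it does not increase Euclidean distances to $V$. Summing over the $K$ block columns proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
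Put $N'=N+p$, and fix $\eta>0$ with $(1+\eta)\eps<\eps'$.

\emph{Reduction to finite order.} Compress $A$ and $B$ to the words of length at most $d$, where $d>N'$. The compressed problem is admissible. It has the same span sequences of length $N'$, because a product lengthens words by at most one letter. As $d\to\infty$, the inverses of the compressions of $B$ are uniformly bounded and converge strongly to $B^{-1}$, by Galerkin convergence. So the compressed targets converge to $Y_*$.

For large $d$ we thus have an admissible problem $(A_0,B_0,I,b_0)$ of finite order $n_0$ with the following property. Any $p$ vectors taken from a span sequence of length $N'$ have total error greater than $(1+\eta)\eps$.

\emph{A random problem.} Take $J$ copies of this pencil. We view vectors as $n_0\times J$ matrices, on which $A$ and $B$ act through left multiplication by $A_0$ and $B_0$. Let $b=[b_0,0,\dots,0]$, so that the targets vanish outside the first column. Give the algorithm the admissible problem $(QAQ^T,QBQ^T,I,Qb)$, with $Q$ a Haar distributed orthogonal matrix. Fix the random choices of the algorithm, and treat its $p$ outputs as further queries. Let $Qz_1,\dots,Qz_{N'}$ be the queries.

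Condition on the first $j-1$ queries and answers, in both the rotated and the unrotated coordinates, and on $Qb$. Then $Q$ is known on $Z=\spn\{b,z_i,Az_i,Bz_i:i<j\}$ and is otherwise uniformly distributed. So the component of $z_j$ in $Z$ and the length of its component in $Z^\perp$ are determined, while the direction of the latter is uniform in $Z^\perp$. We may generate this direction by projecting an independent standard Gaussian matrix $\Gamma_j$ onto $Z^\perp$. Without changing the joint distribution of the $z_j$, we may therefore assume
\[
z_j\in\spn\{b,\ \Gamma_j,\ z_i,\ Az_i,\ Bz_i:\ i<j\}.
\]

Stack $\Gamma_1,\dots,\Gamma_{N'}$ into a matrix $\Gamma$ of size $N'n_0\times J$. By induction on $j$,
\[
z_j=[z_j^0,0,\dots,0]+C_j\Gamma
\]
for some random matrices $C_j$. Here $z_1^0,\dots,z_{N'}^0$ is the span sequence for $(A_0,B_0,b_0)$ obtained from the same linear combinations with the $\Gamma_j$ omitted.

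\emph{Removing the random part.} Write $\Gamma=[g,\Gamma']$, where $g$ is the first column. As $J\to\infty$, the smallest singular value of the wide matrix $\Gamma'$ tends to infinity in probability. So, with probability tending to one, $g=\Gamma'y$ for some $y$ with $\|y\|_2\le\eta$. On this event $\|C\,g\|\le\eta\|C\,\Gamma'\|$ for every matrix $C$.

Suppose that this event occurs and that the outputs have total error at most $\eps$. The last $J-1$ columns show that $\sum\|C_j\Gamma'\|^2\le\eps^2$, where the sum is over the outputs. The first column shows that the vectors $z_j^0+C_jg$ have total error at most $\eps$ for the small problem. So the vectors $z_j^0$ have total error at most $(1+\eta)\eps$, which is impossible.

The success probability, averaged over $Q$ and the choices of the algorithm, therefore tends to zero as $J\to\infty$. For some $J$ and $Q$ it is below $1/2$.
\end{proof}

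\begin{proof}[Proof of Lemma \ref{lem:design}]
The function $q$ is even and continuously differentiable, with $0\le q\le4$. Its derivative is Lipschitz with constant $6$. By the Cauchy--Schwarz inequality and Parseval's identity, its Fourier coefficients satisfy
\[
\sum_{j\ge1}j|q_j|\le\frac{\pi}{\sqrt6}\,\sqrt{18}<6 .
\]
Since $\gamma(w)=(q_0+2\sum_{j\ge1}q_jw^j)/24$, the function $\gamma$ is continuous on the closed disc, and $|\gamma'|\le1/2$. Also, $24\re\gamma$ is the Poisson integral of $q$, so $0\le\re\gamma\le1/6$.

On the unit circle $|we^{\gamma(w)}|\ge1$. By Rouch\'e's theorem, for $|\zeta|<1$ the equation $we^{\gamma(w)}=\zeta$ has exactly one solution in the disc, and it is simple. So $w(\zeta)$ is analytic and $w(0)=0$. All Taylor coefficients are real because $q$ is even.

(a) The number $\frac12\log u(0)$ is the mean of $\log(q+\tau)$. This gives $u(0)\le25$. The zero set of $q$ has measure at most $12\omega$. Outside it,
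\[
\log q(t)\ge2\log\frac{|\cos t-\lambda_-|}2+2\log\frac{|\cos t-\lambda_+|}2 .
\]
The right side is nonpositive everywhere. Its mean is $-8\log2$, since $\log|\cos t-\lambda|$ has mean $-\log2$ for $\lambda\in[-1,1]$. Hence $u(0)\ge2^{-16}\tau^{12\omega/\pi}\ge2^{-16}e^{-40\omega\Lambda}$.

(b) We have $|w|=|\zeta|e^{-\re\gamma(w)}\le e^{-y}$, where $y=1/m+\re\gamma(w)\le1$. So $1-|w|\ge y/2\ge1/(2m)$. Jensen's inequality for the Poisson integral gives
\[
|u(w)|^{1/2}\le24\re\gamma(w)+\tau\le24y\le48(1-|w|).
\]

(c) Let $w_0=e^{-h+it}$ be a window point. Then $q$ vanishes on $[t-\omega,t+\omega]$. Hence $\re\gamma(e^{it})=0$ and $\re\gamma(w_0)\le(1-|w_0|)/2\le h/2$. The point $\zeta_0=w_0e^{\gamma(w_0)}$ therefore satisfies $|\zeta_0|\le e^{-h/2}$ and $w(\zeta_0)=w_0$.

The harmonic measure of the arc $[t-\omega,t+\omega]$ at $w_0$ is
\[
\frac2\pi\arctan\frac{\tan(\omega/2)}{\tanh(h/2)}\ge\frac12 .
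\]
We have $q+\tau=\tau$ on this arc and $q+\tau\le5$ elsewhere. So $|u(w_0)|\le5\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:resolvent}]
For the analysis, continue the recurrence for $j\ge m$ with exact solves. Put $e_j=B^{-1}r_j$, so that $e_j=0$ for $j\ge m$. Let $x(\zeta)=\sum_jx_j\zeta^j$ and $e(\zeta)=\sum_je_j\zeta^j$. With $w=w(\zeta)$, step 2 of Algorithm \ref{alg:two} says that
\[
\big((1+w^2)B-2wA\big)x(\zeta)=b+\nu(\zeta)Be(\zeta)
\]
as formal power series. Equivalently,
\begin{equation}\label{eq:gen}
x(\zeta)=R(w(\zeta))x_*+\nu(\zeta)R(w(\zeta))e(\zeta).
\end{equation}
The right side is analytic in the unit disc, so the series converges there.

Let $\rho=e^{-1/m}$, and define $\|x\|_\rho^2=\sum_j\rho^{2j}\|x_j\|^2$. By Parseval's identity this is the mean of $\|x(\zeta)\|^2$ on $|\zeta|=\rho$. On that circle, \eqref{eq:R} and Lemma \ref{lem:design}(b) give
\[
\|R(w(\zeta))\|\le4m^2,\qquad\|\nu(\zeta)R(w(\zeta))\|\le\frac{48^2}{u(0)}=\frac1{4\delta}.
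\]
The tolerance means that $\|e_j\|\le\delta\|x_j-e_j\|$. Since $\delta<1/2$, this implies $\|e_j\|\le2\delta\|x_j\|$. Now \eqref{eq:gen} gives $\|x\|_\rho\le4m^2+\frac12\|x\|_\rho$, and hence
\[
\|x\|_\rho\le8m^2,\qquad\|e\|_\rho\le16\delta m^2 .
\]

Evaluate \eqref{eq:gen} at $\zeta_0$. Since $mh\ge40\Lambda$, Lemma \ref{lem:design}(c) gives $|\zeta_0|/\rho\le e^{-h/4}\le e^{-1/m}$. The tail of the series satisfies
\[
\sum_{j\ge m}|\zeta_0|^j\|x_j\|\le\frac{8m^2e^{-mh/4}}{1-e^{-1/m}}\le16m^3\tau .
\]
Moreover $\|e(\zeta_0)\|\le m^{1/2}\|e\|_\rho$, so the last term of \eqref{eq:gen} has norm at most
\[
\frac{5\tau}{u(0)}\cdot4m^2\cdot16\delta m^{5/2}=\frac5{144}\,m^{9/2}\tau .
\]
As $m\ge40$, the two bounds sum to at most $m^5\tau$.
\end{proof}

\end{document}
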